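# A Counting Proof of Consistency for Class Cover Catch Digraph Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give an elementary proof of the theorem of Priebe, Marchette, DeVinney and Socolinsky that the class cover catch digraph classifier is consistent for strictly separable classes. The proof consists of two counts, one of greedy steps and one of subsamples. It yields almost sure convergence and needs none of the original assumptions of continuous distributions, finite dimension and compact support. The original statement can also be read as allowing arbitrary dominating sets in place of the greedy ones. We give a short geometric proof of that version for norms and densities, and show by example that it is false in general.

**Keywords:** Classification; Class cover; Consistency; Dominating set; Sample compression.

## 1. Introduction

Consider a two-class problem with independent, identically distributed training pairs $(X_1,Y_1),\dots,(X_n,Y_n)$. Class $j\in\{0,1\}$ has prior probability $\pi_j$ and distribution $F_j$, and $\mathcal X_j$ denotes the observations labelled $j$. A classifier $g$ has error probability
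$$L(g)=\pi_0F_0\{g=1\}+\pi_1F_1\{g=0\}.$$
When the supports of $F_0$ and $F_1$ are a positive distance apart, the Bayes error is zero, and consistency means that $L(g)\to0$.

Priebe, Marchette, DeVinney and Socolinsky (2003), hereafter PMDS, cover each $\mathcal X_j$ by balls that avoid the other class. The centers form a greedily chosen dominating set $\hat S_j$ of a *class cover catch digraph*. Their classifier $g_{cccd}$ labels a new point by its nearest center, with each distance measured in units of that center's radius. Their main result (PMDS, Theorem 2) is that $g_{cccd}$ is consistent for continuous, finite dimensional, compactly supported, strictly separable distributions, under any metric satisfying condition (CC) below.

The argument in PMDS is a sketch based on limits of the random covers. It asserts that the limiting cover has a null boundary, and infers that the scaled distance from a test point to its own class has a limit below one. Under the stated hypotheses this limit can equal one (Section 4). We therefore leave the shape of the covers aside. The greedy algorithm stops after $o(n)$ steps, and there are too few subsamples of size $o(n)$ for a poor classifier built from one of them to fit the remaining data.

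Counting subsamples is the sample compression method of Littlestone and Warmuth (1986); see also Floyd and Warmuth (1995). Marchand and Shawe-Taylor (2002) applied it to greedily selected balls, and Hanneke et al. (2021) used sublinear compression to obtain consistency in separable metric spaces. The closest work is Gottlieb, Sharabi and Weiss (2024), whose greedy weighted nearest neighbor rule is the case $\tau_0=\tau_1=1$ of $g_{cccd}$. They obtain consistency from sublinear compression together with a uniform error bound, which they derive from an encoding of general weights and a growth function estimate. Our first proof shares their overall plan. It covers all $\tau_j\in(0,1]$, and it requires no growth function, no symmetrization and no approximation guarantee for set cover. For consistency of classifiers based on other catch digraphs, see Manukyan and Ceyhan (2017).

Theorem 1 below contains the PMDS theorem for the sets $\hat S_j$ that their algorithm produces, and also applies to minimum dominating sets. The wording in PMDS admits a broader reading, in which the dominating sets are arbitrary. That statement is false, as Section 4 shows. Theorem 2 proves it in the principal case, that of densities on $\mathbb R^d$ with an $L_p$ distance or any other norm. The two proofs are independent.

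### 1.1 Notation

Let $\rho$ be a jointly measurable metric on the observation space. We write $B(x,r)=\{z:\rho(x,z)<r\}$ and $\rho(x,A)=\inf_{z\in A}\rho(x,z)$. Put $F=\pi_0F_0+\pi_1F_1$, and let $K_j$ be the support of $F_j$, so that $F_j(K_j)=1$. The two hypotheses that we retain from PMDS are strict separability,
$$\delta:=\inf\{\rho(x_0,x_1):x_0\in K_0,\ x_1\in K_1\}>0, \tag{SS}$$
and their continuity condition,
$$F(B(z,\epsilon))>0\quad\text{for all } z\in K_0\cup K_1 \text{ and } \epsilon>0. \tag{CC}$$

The PMDS theorem concerns the limit $|\mathcal X_0|,|\mathcal X_1|\to\infty$, which requires $0<\pi_0<1$. We assume this throughout, and the limit is then almost surely the same as $n\to\infty$. We disregard the null event that some class $j$ observation lies outside $K_j$, and the finitely many $n$ for which only one class has appeared.

## 2. Class Cover Catch Digraphs

We recall the construction with the robustness parameters $\alpha_j,\beta_j$ of PMDS set to zero, as in their theorem.

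### 2.1 Digraphs

For $x\in\mathcal X_j$ let $u(x)=\rho(x,\mathcal X_{1-j})$, so that $u(x)\ge\delta$. The digraph $D_j$ has vertex set $\mathcal X_j$, and $x$ *dominates* $x'$ when $\rho(x,x')<u(x)$. In particular, each vertex dominates itself. Two observations less than $\delta$ apart belong to the same class and dominate each other.

### 2.2 Dominating Sets

A set $S_j\subset\mathcal X_j$ is *dominating* if every vertex of $D_j$ is dominated by one of its members. The greedy algorithm starts from the empty set and repeatedly adds a vertex of largest *gain*, that is, one that dominates the most vertices not yet dominated. Ties may be broken in any way. The algorithm stops when it has a dominating set, which is denoted $\hat S_j$.

## 3. Classification

### 3.1 The Classifier

Fix $\tau_0,\tau_1\in(0,1]$. For $x\in\mathcal X_j$, let $\ell(x)$ be the largest distance from $x$ to a vertex it dominates, and set $r(x)=(1-\tau_j)\ell(x)+\tau_ju(x)$. Then
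$$\ell(x)<r(x)\le u(x)\qquad\text{and}\qquad r(x)\ge\tau_j\delta. \tag{1}$$
Given dominating sets $S_0,S_1$, whose members we call *centers*, define
$$\sigma_j(z)=\min_{x\in S_j}\frac{\rho(x,z)}{r(x)},\qquad g_{cccd}(z)=\mathbf 1\{\sigma_1(z)<\sigma_0(z)\}. \tag{2}$$
An observation $x'\in\mathcal X_j$ is within $\ell(x)$ of some $x\in S_j$, and is at least $u(y)$ from every $y\in S_{1-j}$. By (1),
$$\sigma_j(x')<1\le\sigma_{1-j}(x'). \tag{3}$$
Thus $g_{cccd}$ makes no training errors, as PMDS observed.

### 3.2 Consistency

The greedy algorithm keeps a vanishing fraction of the data, and each ball it keeps is determined by three observations. These two facts suffice.

**Theorem 1** *Assume (SS) and (CC), and let $\tau_0,\tau_1\in(0,1]$. If $g_{cccd}$ is built from the greedy dominating sets $\hat S_0,\hat S_1$, then $L(g_{cccd})\to0$ almost surely. The same holds for minimum dominating sets, and for any dominating sets whose sizes are almost surely $o(n)$.*

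**Proof:** *Counting greedy steps.* Take a maximal subset of $K_0\cup K_1$ whose points are at least $\delta/2$ apart. The balls of radius $\delta/4$ about these points are disjoint and have positive probability by (CC), so the subset is countable. By maximality, the balls $B_1,B_2,\dots$ of radius $\delta/2$ about them cover $K_0\cup K_1$. Observations in the same $B_i$ dominate each other.

Fix $N$, and let $m_N$ be the number of observations outside $B_1\cup\dots\cup B_N$. At most $\sqrt n$ greedy steps on $D_j$ have gain $\sqrt n$ or more. Once the largest gain is below $\sqrt n$, each $B_i$ holds fewer than $\sqrt n$ undominated vertices, because any one of them would dominate them all. Every further step gains at least one vertex, so
$$|\hat S_j|\le\sqrt n+N\sqrt n+m_N .$$
By the strong law of large numbers, $m_N/n\to1-F(B_1\cup\dots\cup B_N)$, which is arbitrarily small for large $N$. Hence $|\hat S_j|=o(n)$ almost surely. Minimum dominating sets are no larger.

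*Counting subsamples.* Now let $S_0,S_1$ be any dominating sets of size almost surely $o(n)$. For $J\subset I\subset\{1,\dots,n\}$, let $g_{I,J}$ be the rule (2) with centers $X_i$, $i\in J$, and with radii computed from the labelled observations indexed by $I$ alone. (Set $g_{I,J}=0$ if $J$ misses a class.) The radius of a center $x$ is unchanged if we keep one observation attaining $u(x)$ and one attaining $\ell(x)$. So $g_{cccd}=g_{I,J}$ for some pair with $|I|\le3(|S_0|+|S_1|)=o(n)$.

Fix $\epsilon\in(0,1)$. Call $(I,J)$ *bad* if $g_{I,J}$ makes no training errors although $L(g_{I,J})>\epsilon$. For a fixed pair, the $n-|I|$ observations outside $I$ are independent of those defining $g_{I,J}$, so the pair is bad with probability at most $(1-\epsilon)^{n-|I|}$. The probability that some pair with $|I|\le k$ is bad is therefore at most
$$\sum_{i\le k}\binom ni2^i(1-\epsilon)^{n-i}
\le\Big(\frac4\epsilon\Big)^{k}\sum_{i=0}^n\binom ni\Big(\frac\epsilon2\Big)^i(1-\epsilon)^{n-i}
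=\Big(\frac4\epsilon\Big)^{k}\Big(1-\frac\epsilon2\Big)^n. \tag{4}$$
For $k=\eta n$ with $\eta>0$ small enough, this decays geometrically in $n$. By the Borel–Cantelli lemma, almost surely no pair with $|I|\le\eta n$ is bad once $n$ is large. Since $g_{cccd}$ makes no training errors by (3), it follows that $L(g_{cccd})\le\epsilon$ for all large $n$. ∎

### 3.3 Arbitrary Dominating Sets

A dominating set may contain a fixed fraction of the data, and then (4) no longer gives consistency. In a normed space we can compare the two scores directly. We do not try to show that a test point lies in a ball of its own class. It is enough that its own score is asymptotically at most one, while the opposing score stays above one by a fixed margin. The margin comes from a standard fact, proved below: a density point of a closed set is never a nearest point of that set to a point outside it.

**Theorem 2** *Let $\rho$ be given by a norm on $\mathbb R^d$, let $F_0,F_1$ have densities and compact supports satisfying (SS), and let $\tau_0,\tau_1\in(0,1]$. Then almost surely $L(g_{cccd})\to0$ for every choice of dominating sets.*

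**Proof:** Let $h=\max_{x\in K_j}\rho(x,\mathcal X_j)$. For each $\epsilon>0$, finitely many balls of radius $\epsilon$ centered in $K_j$ cover $K_j$, and each eventually receives a class $j$ observation. So $h\to0$ almost surely.

By the Lebesgue density theorem, for $F_j$-almost every $z\in K_j$, the fraction of the volume of $B(z,t)$ occupied by $K_j$ tends to one as $t\to0$. Fix such a $z$. Let $y\in K_{1-j}$ and $R=\rho(y,z)$. For $0<t<1$, the ball $B(z+t(y-z),tR)$ lies in $B(y,R)$ and fills a fraction $2^{-d}$ of $B(z,2tR)$. It must therefore meet $K_j$ when $t$ is small, which gives $\rho(y,K_j)<\rho(y,z)$. By compactness,
$$\lambda:=\min_{y\in K_{1-j}}\frac{\rho(y,z)}{\rho(y,K_j)}>1 .$$

By (1) and (3), the function $\sigma_j$ is Lipschitz with constant $1/(\tau_j\delta)$ and is less than one on $\mathcal X_j$. Also, every $y\in S_{1-j}$ has
$$r(y)\le\rho(y,\mathcal X_j)\le\rho(y,K_j)+h\le(1+h/\delta)\,\rho(y,K_j).$$
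Whatever the dominating sets, then,
$$\sigma_j(z)<1+\frac h{\tau_j\delta}\qquad\text{and}\qquad\sigma_{1-j}(z)\ge\frac\lambda{1+h/\delta}.$$
Thus $g_{cccd}(z)=j$ as soon as $h$ is small enough. Bounded convergence gives $F_j\{g_{cccd}\ne j\}\to0$ for $j=0,1$. ∎

## 4. Example

We now show that the hypotheses of PMDS do not give consistency for arbitrary dominating sets. Neither proof above depends on this section.

In $\mathbb R^3$ with the $L_\infty$ distance, consider the three arcs
$$a_t=(t,0,-2),\qquad b_t=(t,-t,0),\qquad c_t=(1+t,\,1-t,\,t^2),\qquad 0\le t\le1 .$$
The distances between them are
$$\rho(a_s,b_t)=2,\qquad\rho(a_s,c_t)=2+t^2,\qquad\rho(c_s,b_t)=1+|s-t| .$$
Generate each observation by choosing an arc and a parameter independently and uniformly. Arcs $a$ and $b$ form class 0, and arc $c$ forms class 1. The distributions are atomless and compactly supported, (CC) holds, and $\delta=1$.

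The same example can be realized with densities. Take any continuous $\phi:\mathbb R\to\mathbb R^3$ with $\phi(t)=a_t$, $\phi(2+t)=b_t$ and $\phi(4+t)=c_t$ for $0\le t\le1$. Give $\mathbb R$ the metric
$$\max\{\|\phi(x)-\phi(x')\|_\infty,\ |x-x'|/5\}.$$
This induces the usual topology and reproduces all distances on the arcs. Now $F_0$ is uniform on $[0,1]\cup[2,3]$ and $F_1$ is uniform on $[4,5]$.

Let $\tau_0=\tau_1=1$, and let $T$ be the smallest parameter of a class 1 observation. Almost surely $T>0$, so each observation on arc $a$ has radius $2+T^2>2$ and dominates all of $\mathcal X_0$. Let $S_0$ consist of one such observation (or take $S_0=\mathcal X_0$ if there is none), and let $S_1=\mathcal X_1$.

Fix $t\in(0,1)$ and, for large $n$, consider the following events:

1. Some observation $c_s$ has $|s-t|\le1/n$, and no observation $b_v$ has $|v-t|\le3/n$.
2. Arc $a$ contains an observation, and $T^2<1/n$.

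The first has probability $(1-\frac2n)^n-(1-\frac8{3n})^n\to e^{-2}-e^{-8/3}$, and the second has probability tending to one. When both occur, $r(c_s)\ge1+2/n$, and
$$\sigma_1(b_t)\le\frac{n+1}{n+2}\le\frac{2n}{2n+1}<\frac2{2+T^2}=\sigma_0(b_t).$$
So $b_t$ is misclassified. Integrating over $t$ and applying Fatou's lemma,
$$\liminf_{n\to\infty}E\,L(g_{cccd})\ge\tfrac13\big(e^{-2}-e^{-8/3}\big)>0.02 .$$
Since $L\le1$, the error does not tend to zero even in probability.

The greedy algorithm also selects a single point of arc $a$ for class 0, because no point of arc $b$ dominates a point of arc $a$. For the greedy sets, then, $\sigma_0(b_t)=2/(2+T^2)\to1$ for every $t$. The strict inequality in the limit on which the PMDS argument relies thus fails on half of class 0, although the greedy classifier is consistent by Theorem 1.

## 5. Discussion

PMDS seek small dominating sets in order to lower the cost of classification and to improve generalization. For a general metric, small size is also what secures consistency: every dominating set of size $o(n)$ works, while sets of linear size can fail. For norms and densities, Theorem 2 shows that the choice does not matter in the limit.

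The count (4) also gives a rate when $N$ of the balls $B_i$ cover both supports, as happens when the supports are compact under $\rho$. Each greedy step then dominates at least a fraction $1/N$ of the remaining vertices, so $|\hat S_j|\le1+N\log n$. This is the usual analysis of greedy covering (Johnson 1974), and it is in line with the logarithmic growth that PMDS report for their image data. Taking $k=6(1+N\log n)$ and $\epsilon=13N(\log n)^2/n$ makes (4) summable. Hence, almost surely,
$$L(g_{cccd})\le\frac{13N(\log n)^2}{n}\qquad\text{for all large } n.$$

Both proofs use the exact fit (3). They do not address overlapping classes, for which PMDS propose a data-dependent choice of $\alpha_j$ and $\beta_j$.
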